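# Iterate Averaging Does Not Close the Gap Between SGD and Adam with Fixed β₂ on Noisy Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Adam and its partially adaptive variants with iterate averaging, on a quadratic true risk with independent Gaussian gradient noise. The moment parameters satisfy $\beta_1^2<\beta_2<1$ and are fixed, and there is no weight decay. We obtain three results. (1) At every constant learning rate and positive tolerance, the iterate average obeys a central limit theorem. On every problem with positive definite Hessian and noise covariance, its covariance strictly exceeds that of averaged SGD in every direction. (2) On a class of problems in dimension $P\ge3$ where averaged SGD has excess risk at most $P/n$ after $n$ steps, the worst-case risk of this algorithm does not tend to zero. (3) With zero or sufficiently small tolerance, every deterministic learning rate schedule has worst-case risk $\Omega(P/\sqrt n)$ on the same class. This holds for the last iterate and for every average that is not concentrated before the bulk of the schedule. For Adam with zero tolerance, the exponent $1/2$ is exact.

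## 1 Introduction

Neural networks are usually trained either with stochastic gradient descent (SGD),
$$w_t=w_{t-1}-\alpha_tg_t,$$
or with an adaptive method such as Adam [13], which rescales each coordinate of the step using recent gradients. The adaptive solutions often have worse test error [18]. A separate way to improve test error is *iterate averaging*: keep the learning rate large and return the mean of the iterates [12]. For SGD on least squares, averaging is asymptotically optimal [16]. It also has an $O(1/n)$ guarantee that does not depend on the condition number [2].

Granziol et al. [10] combine the two ideas in the optimisers Gadam and GadamX. From a quadratic model with Gaussian gradient noise, they predict that adaptive methods should do at least as well as SGD once both are averaged. Their analysis assumes that the preconditioner stays close to the Hessian. It leaves out the dependence of the preconditioner on the noise, which they consider intractable.

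We analyse that dependence in the independent-noise version of their model, without weight decay, and find that the prediction fails. Rescaling coordinates by fluctuating amounts moves noise from stiff directions into flat ones, where averaging removes it slowly. The cost is a constant factor on each fixed problem and a power of $n$ in the worst case.

## 2 Contributions

All results concern the noisy quadratic model of Section 3, with fixed $\beta_1^2<\beta_2<1$ and no weight decay.

- **A gap on every problem (Theorem 1).** For positive tolerance and any constant learning rate, however large, averaged Adam satisfies a central limit theorem. Its covariance is that of averaged SGD plus a positive definite matrix.
- **An error floor (Theorem 2).** With the same hyperparameters, the worst-case excess risk stays bounded away from zero on a class where SGD achieves $P/n$. This happens even when Adam starts at the minimiser.
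- **A polynomial gap for every schedule (Theorem 3).** With zero or small tolerance, and under a mild condition on the averaging weights, no deterministic schedule improves on $n^{-1/2}$ over that class. Adam with zero tolerance attains this rate.

**Related Work & Motivation.** The best-known failures of Adam use other mechanisms. Wilson et al. [18] study which interpolating solution is selected. Reddi et al. [17] and Dereich and Jentzen [6] show that Adam can be drawn to the wrong point, an effect of asymmetric gradient distributions. Our problems have a unique minimiser and Gaussian noise, and the constant-rate average converges to the right point on each of them.

An and Huo [1] prove a Polyak–Ruppert theorem for a version of Adam with vanishing gains, and note that fixed $(\beta_1,\beta_2)$ lies outside their analysis. Dereich and Jentzen [7] prove a central limit theorem for averaged Adam on the event that its iterates converge. Theorem 1 treats a constant learning rate, where the iterates do not converge. It includes the large learning rates at which even noiseless adaptive dynamics oscillate [5, 14].

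The closest earlier description of our mechanism is the reshaping of gradient noise by signSGD, identified by Xiao et al. [19] in a high-dimensional limit. We know of no earlier separation of rates that holds for arbitrary schedules. Our proofs use the Markov chain view of constant learning rates [8], martingale approximation [9] and the frozen-parameter method of stochastic approximation [3]. The non-strict covariance inequality in Theorem 1 is what Hájek's convolution theorem [11] would suggest.

## 3 Iterate Averaging with an Adaptive Preconditioner

The excess true risk on $\mathbb R^P$ and the observed gradients are
$$L(w)=\tfrac12(w-w^*)^\top H(w-w^*),\qquad g_t=\nabla L(w_{t-1})+\xi_t,$$
where the $\xi_t\sim N(0,\Sigma)$ are independent. Starting from a deterministic $w_0$ and $m_0=v_0=0$, the optimiser computes
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
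u_t&=m_t/(v_t+\varepsilon)^p, & w_t&=w_{t-1}-\alpha_tu_t.
\end{aligned}\tag{1}
$$
Here $\varepsilon\ge0$ is the tolerance. We always assume
$$\beta_1\ge0,\qquad \beta_1^2<\beta_2<1,\qquad 0<p\le\tfrac12 .$$
The choice $p=1/2$ gives Adam, or RMSProp if $\beta_1=0$. The choice $p=1/8$ gives the partially adaptive update [4] used in GadamX. We omit bias correction, which for $\varepsilon=0$ is only a change of schedule.

**Notation.** Products and powers of vectors are coordinatewise. We write $a\cdot b$ for the inner product, $|\cdot|$ for the Euclidean norm and $\|X\|_q$ for the $L^q$ norm of a random variable. The iterate average is $w_{\rm avg}=\frac1n\sum_{t=1}^nw_t$. A general average is
$$\hat w=\sum_{t=1}^nb_tw_t,\qquad b_t\ge0,\quad\sum_tb_t=1,$$
with deterministic weights and tail sums $B_t=\sum_{j\ge t}b_j$. Positive constants $c,C$ may change from line to line.

### 3.1 A Gap on Every Problem

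Summing the definition of $g_t$ gives, for any optimiser,
$$H(w_{\rm avg}-w^*)=\frac1n\sum_{t=1}^ng_t-\frac1n\sum_{t=1}^n\xi_t+\frac1nH(w_n-w_0).\tag{2}$$
For SGD with a stable constant learning rate, $\sum_tg_t=(w_0-w_n)/\alpha$ is bounded in $L^2$. Only the noise average matters, and the asymptotic covariance is $H^{-1}\Sigma H^{-1}$. For Adam it is $\sum_tu_t$ that telescopes, and $\sum_tg_t$ keeps fluctuating.

**Theorem 1.** *Let $H\succ0$, $\Sigma\succ0$, $\varepsilon>0$ and $\alpha_t=\alpha>0$. There is a matrix $\Gamma\succ0$ such that, for every $w_0$,*
$$\sqrt n\,(w_{\rm avg}-w^*)\Rightarrow N\big(0,\;H^{-1}(\Sigma+\Gamma)H^{-1}\big),$$
$$n\,\mathbb EL(w_{\rm avg})\to\tfrac12\operatorname{Tr}(H^{-1}\Sigma)+\tfrac12\operatorname{Tr}(H^{-1}\Gamma).$$

Adaptivity therefore makes the average consistent at every learning rate, but always with more variance than stable SGD.

### 3.2 A Closer Look at Flat Directions

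In well-specified least squares with unit label noise, the gradient covariance at the minimiser is $\Sigma=H$. Flat directions then receive little noise, and $\operatorname{Tr}(H^{-1}\Sigma)=P$ however ill-conditioned $H$ is. Let $\mathcal Q_P$ be the class of problems with
$$0\prec H\preceq I,\qquad H_{11}=\dots=H_{PP},\qquad\Sigma=H,\qquad\|w_0-w^*\|_\infty\le1 .$$
Equal diagonal entries correspond to features of equal variance.

On all of $\mathcal Q_P$, SGD with $\alpha_t=1$ satisfies
$$\mathbb EL(w_{\rm avg})\le P/n.\tag{3}$$
This is the additive-noise form of the bound in [2]. To check it, take an eigendirection with eigenvalue $\lambda$ and initial error $x_0$. The averaged error has mean at most $|x_0|\min\{1,1/(n\lambda)\}$ in absolute value, and variance at most $1/(n\lambda)$. Its contribution to the risk is at most $(x_0^2+1)/(2n)$.

**Theorem 2.** *Fix $\varepsilon>0$ and $\alpha_t=\alpha>0$. There are $c>0$ and $n_0$, depending only on the hyperparameters, with the following property. For every $n\ge n_0$ and $P\ge3$, some problem in $\mathcal Q_P$ with $w_0=w^*$ has*
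$$\mathbb EL(\hat w)\ge cP$$
*for all averaging weights with $B_{\lceil n/2\rceil}\ge1/2$.*

The condition covers uniform averaging, tail averaging and the last iterate. It also covers infrequent or exponential averages with at least half their weight in the second half of the run. The hard problem has condition number of order $n$, so there is no conflict with Theorem 1.

To see the mechanism, suppose that three gradient coordinates always sum to zero, so that $(1,1,1)$ is a flat direction. SGD never moves along it. Adam's update has a cubic component, and cubing does not preserve a zero sum: $(2,-1,-1)$ becomes $(8,-1,-1)$. Adam therefore performs a random walk along the flat direction. A curvature of order $1/n$ is too weak to stop this walk, yet it turns a displacement of order $\sqrt n$ into a constant risk.

## 4 Adaptive Gradient Methods with Learning Rate Schedules

A smaller learning rate slows the random walk, but it also slows progress towards the minimiser. The next theorem shows that scheduling cannot avoid this trade-off. Write $|\alpha|=(\sum_{t\le n}\alpha_t^2)^{1/2}$.

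**Theorem 3.**

*(i) For every $\theta\in(0,1]$ there is $c>0$, depending only on $\beta_1,\beta_2,p,\theta$, with the following property. Let $n\ge1$ and $P\ge3$. Take any deterministic schedule $\alpha_1,\dots,\alpha_n\ge0$, averaging weights and tolerance such that*
$$\sum_tB_t^2\alpha_t^2\ge\theta|\alpha|^2,\qquad\varepsilon^{1-p}(1+|\alpha|)\le c.\tag{4}$$
*Then some problem in $\mathcal Q_P$ has*
$$\mathbb EL(\hat w)\ge\frac{cP}{\sqrt n}.$$
*For fixed $\beta_1,p,\theta$ and $\beta_2$ close to one, $c$ can be taken to be a fixed power of $1-\beta_2$.*

*(ii) If $p=1/2$, $\varepsilon=0$ and $\alpha_t=n^{-1/2}$, then $\mathbb EL(w_{\rm avg})\le C/\sqrt n$ on all of $\mathcal Q_P$, where $C$ depends only on $\beta_1,\beta_2,P$.*

The first condition in (4) holds with $\theta=1$ for the last iterate of any schedule. It holds with $\theta=1/8$ for any non-increasing schedule with the weights of Theorem 2. The second condition is automatic when $\varepsilon=0$. Some restriction on the tolerance is necessary, since $\varepsilon\to\infty$ with $\alpha_t\propto\varepsilon^p$ turns (1) into SGD with momentum.

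The schedule and weights may be chosen with knowledge of $n$ and of the class. Among choices satisfying (4), the best worst-case rate of Adam with zero tolerance is thus $\Theta(n^{-1/2})$ in fixed dimension. SGD achieves $O(n^{-1})$ with one fixed learning rate. With zero tolerance, a polynomial gap remains even if $\beta_2$ depends on $n$, provided $1-\beta_2=n^{-o(1)}$.

## 5 Conclusion

In the noisy quadratic model without weight decay, averaging does not make Adam with fixed $\beta_2$ as accurate as SGD. The guarantee for averaged SGD rests on the fact that its displacement records the sum of its gradients. A fluctuating diagonal preconditioner breaks this identity, and ill-conditioning amplifies the resulting error.

Lowering $p$ and raising $\varepsilon$ both bring (1) closer to a linear method. Granziol et al. [10] report benefits from both on ImageNet. This is consistent with our mechanism, although we do not show that it explains their experiments.

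**Limitations.** We treat additive, independent Gaussian noise. We do not treat decoupled weight decay, AMSGrad, data-dependent schedules or noise that is correlated along the trajectory. We have not optimised the constants, and the gap may be small when $\beta_2$ is close to one. For a fixed positive tolerance, our lower bounds cover fixed constant learning rates and the schedules in (4), but not every schedule. Theorems 2 and 3 concern worst cases over $\mathcal Q_P$, and Adam may still be faster on problems with badly scaled coordinates.

## A Derivations

Throughout, translate so that $w^*=0$. Put $\tilde v_t=v_t+\varepsilon$, $\rho=\sqrt{\beta_2}$ and
$$K^2=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}.$$

### A.1 The Update in One Coordinate

**Lemma 1.** *Regard one coordinate of $u_t$ as a function of that coordinate's gradients $g_1,\dots,g_t$.*

*(i) We have $|m_t|\le K\sqrt{v_t}$ and $|u_t|\le Kv_t^{1/2-p}$.*

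*(ii) For two gradient sequences, let $\Delta^2=(1-\beta_2)\sum_s\beta_2^{t-s}(g_s-g_s')^2$. Then*
$$|u_t-u_t'|\le\frac{2K\Delta}{\max(\tilde v_t,\tilde v_t')^p},\qquad\Delta\le\sum_s\rho^{t-s}|g_s-g_s'|,\qquad\Delta^2\le4\max(\tilde v_t,\tilde v_t').$$

*(iii) Where $\tilde v_t>0$, we have $|\partial_su_t|\le K\rho^{t-s}\tilde v_t^{-p}$ and $|\partial_s\partial_ju_t|\le6K\rho^{t-s}\rho^{t-j}\tilde v_t^{-p-1/2}$.*

*Proof.* Let $G\in\mathbb R^{t+1}$ have entries $\sqrt{1-\beta_2}\,\rho^{t-s}g_s$ for $s\le t$, and final entry $\sqrt\varepsilon$. Then $|G|^2=\tilde v_t$ and $\Delta=|G-G'|$. Also $m_t=k\cdot G$ for a fixed vector $k$ with $|k|\le K$ and final entry zero. Thus $u_t=k\cdot G|G|^{-2p}$, which gives (i). Differentiating gives (iii).

For (ii), suppose $|G|\ge|G'|$. Since $2p\le1$,
$$\big|G|G|^{-2p}-G'|G'|^{-2p}\big|\le|G|^{-2p}\Big(|G-G'|+|G'|\big[(|G|/|G'|)^{2p}-1\big]\Big)\le2|G|^{-2p}\Delta.\qquad\square$$

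### A.2 Proof of Theorem 1

Fix $\alpha,\varepsilon>0$. For later use, we allow $H$ and $\Sigma$ to be singular, with a common range $\mathcal R\ne\{0\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal R$, and let $\mathcal S=\operatorname{span}\{e^2:e\in\mathcal R\}$. With $y_t=\Pi w_t$, the process $Z_t=(y_t,m_t,v_t)$ is a Markov chain on
$$\mathcal Z=\{(y,m,v)\in\mathcal R\times\mathcal R\times\mathcal S:\ v_i\ge0,\ |m_i|\le K\sqrt{v_i}\}.$$
This set is invariant by Cauchy–Schwarz. Denote the transition kernel by $\mathcal P$.

Given $Z_0$, any finite sequence of gradients has a positive density on the corresponding power of $\mathcal R$. The density is jointly continuous in $Z_0$ and the gradients. The kernel commutes with the reflection $(y,m,v)\mapsto(-y,-m,v)$. We call a function *odd* if it changes sign under this reflection.

**Lemma 2.** *There is a continuous $V\ge0$ on $\mathcal Z$, equal to $L(y)$ plus a non-negative function of $(m,v)$, such that $V\ge c(|y|^2+|v|^{1-p})$ and*
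$$V(Z_t)\le V(Z_{t-1})-cV(Z_{t-1})^{1-p}+C(1+|\xi_t|^2).\tag{5}$$

*Proof.* Let $E_t=m_t\cdot u_t\ge0$ and $\gamma=\beta_1^2\beta_2^{-p}<1$. We have $(1-\beta_1)g_t=m_t-\beta_1m_{t-1}$ and $\tilde v_t\ge\beta_2\tilde v_{t-1}$. Hence
$$2(1-\beta_1)\,g_t\cdot u_t\ge E_t-\gamma E_{t-1},\qquad\sum_ig_{t,i}^2\tilde v_{t,i}^{-p}\le C(E_t+E_{t-1}).$$
Set $a_\pm=\alpha(1\pm\gamma)/(4(1-\beta_1))$. Expanding $L$ gives
$$L(y_t)+a_+E_t\le L(y_{t-1})+a_+E_{t-1}-a_-(E_t+E_{t-1})+\alpha\,\xi_t\cdot u_t+\tfrac12\alpha^2\|H\||u_t|^2.\tag{6}$$

For every $\kappa>0$ we have $|u_t|^2\le\kappa E_t+C_\kappa$. Indeed, a coordinate with $\tilde v_{t,i}^p\ge1/\kappa$ has $u_{t,i}^2\le\kappa m_{t,i}u_{t,i}$, and the other coordinates are bounded by Lemma 1(i). The last two terms of (6) are therefore at most $\frac12a_-E_t+C(1+|\xi_t|^2)$.

Next let $S_t=\sum_i\tilde v_{t,i}^{1-p}$. Dividing the recursion for $\tilde v_t$ by $\tilde v_t^p$ gives
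$$S_t\le\beta_2^{1-p}S_{t-1}+C(1+E_t+E_{t-1}).$$
Take $V=L+a_+E+\kappa'S$ with $\kappa'>0$ small. Its increment is at most
$$-c(E_t+E_{t-1}+S_{t-1})+C(1+|\xi_t|^2).$$
By the bound on $S_t$, we may add $S_t$ inside the bracket after changing the constants. Finally,
$$S_t\ge c|g_t|^{2-2p}\ge cL(y_{t-1})^{1-p}-C(1+|\xi_t|^2).$$
This proves (5). $\square$

For $a\in\mathbb R^P$, define the odd function $\psi_a=a\cdot(u-\varepsilon^{-p}m)$ on $\mathcal Z$.

**Lemma 3.** *Suppose $a\cdot e^3\ne0$ for some $e\in\mathcal R$. Starting from $Z_0=0$, there is a finite gradient sequence $\mathbf g^\circ\in\mathcal R^J$ for which*
$$y_J=m_J=0,\qquad\sum_{t\le J}\psi_a(Z_t)\ne0.$$
*Moreover, the derivative of $\mathbf g\mapsto Z_J$ at $\mathbf g^\circ$ is onto $\mathcal R\times\mathcal R\times\mathcal S$.*

*Proof.* The block of gradients $(e,-(1+\beta_1)e,\beta_1e)/(1-\beta_1)$ takes zero momentum through the values $e,-e,0$. If it starts from $v=0$, then over this block
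$$\sum_tm_tv_t=\frac{(1-\beta_2)\,[1-\beta_2-(1+\beta_1)^2]}{(1-\beta_1)^2}\,e^3,$$
and the coefficient is non-zero. Append the analogous blocks for vectors $e_1,e_2,\ldots\in\mathcal R$ whose squares span $\mathcal S$. Choose these vectors small enough that the whole sequence $\mathbf h$ still has $a\cdot\sum_tm_tv_t\ne0$.

Consider the polynomial map
$$\mathbf g\mapsto\Big(-\alpha\varepsilon^{-p}\sum_tm_t,\ m_J,\ v_J\Big).$$
Its first two components form a surjective linear map that vanishes at $\mathbf h$. Rescaling the block for $e_j$ preserves them and moves $v_J$ along $e_j^2$. The derivative at $\mathbf h$ is therefore onto.

Now apply the gradients $\tau\mathbf g$ and let $\tau\to0$. We have $u_t=\varepsilon^{-p}m_t-p\varepsilon^{-p-1}m_tv_t+O(\tau^5)$. Thus $(y_J/\tau,m_J/\tau,v_J/\tau^2)$ converges locally in $C^1$ to the polynomial map. Likewise, $\tau^{-3}\sum_t\psi_a(Z_t)$ converges locally uniformly to $-p\varepsilon^{-p-1}a\cdot\sum_tm_tv_t$, evaluated at $\mathbf g$.

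The implicit function theorem gives $\mathbf g_\tau\to\mathbf h$ such that $\tau\mathbf g_\tau$ yields $y_J=m_J=0$. Take $\mathbf g^\circ=\tau\mathbf g_\tau$ with $\tau$ small. $\square$

**Lemma 4.** *Let $\mathcal V=e^{\nu V}$ for any sufficiently small $\nu>0$. The chain has a unique invariant law $\pi$, which is symmetric and has $0$ in its support. From every starting point, $\sup_t\mathbb E\mathcal V(Z_t)^4<\infty$. There is $\lambda<1$ such that*
$$|\mathcal P^jh-\pi h|\le C\lambda^j\mathcal V\qquad\text{whenever }|h|\le\mathcal V.\tag{7}$$

*Proof.* Exponentiating (5) gives $\mathcal P\mathcal V^k\le\frac12\mathcal V^k+C$ for $1\le k\le4$, and hence the moment bound. An irreducible aperiodic chain with this drift condition has a unique invariant law and satisfies (7), provided the sublevel sets of $\mathcal V$ are petite [15, Theorems 15.0.1 and 16.0.1]. We check these hypotheses.

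Apply Lemma 3 with $a=e\ne0$. By the inverse function theorem and positivity of the gradient density, there is a relatively open neighbourhood $O$ of $0$ on which the measures $\mathcal P^J(z,\cdot)$ dominate a common non-zero measure.

From any state, consider the gradient sequence $g_t=\kappa y_{t-1}$. Inequality (6) applies with $H=\kappa\Pi$ and $\xi_t=0$. Since $|u_t|^2\le\varepsilon^{-p}E_t$, a small $\kappa>0$ makes $y_t$ bounded and $\sum_tE_t$ finite. Then $v_t$ is bounded, so $m_t\to0$. It follows that $g_t\to0$ and $Z_t\to0$.

Every neighbourhood of $0$ is therefore reached with positive probability at all sufficiently large times. This gives irreducibility, aperiodicity and the claim about the support. The functions $\mathcal P^j(\cdot,O)$ are lower semicontinuous, so a finite cover shows that compact sets, including the sublevel sets of $\mathcal V$, are petite. Symmetry of $\pi$ follows from uniqueness. $\square$

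**Lemma 5.** *Let $h$ be continuous, odd, of polynomial growth and a function of $(m,v)$ only. Then $\Phi=\sum_{j\ge1}\mathcal P^jh$ is continuous and odd, and*
$$N_t=h(Z_t)+\Phi(Z_t)-\Phi(Z_{t-1})$$
*is a martingale difference sequence. Moreover:*

*(i) $|\Phi|+|\nabla_y\Phi|\le C\mathcal V$ and $\mathbb E_\pi[N_1\xi_1]=0$.*

*(ii) If $h=\psi_a$ with $a$ as in Lemma 3, then $\mathbb E_\pi N_1^2>0$.*

*Proof.* Symmetry gives $\pi h=0$. The opening claims and the bound on $\Phi$ follow from (7).

Shifting the initial $y$ by $b\in\mathcal R$ produces the same gradients as shifting every $\xi_t$ by $Hb$. Since $h$ does not depend on $y$, differentiating the Gaussian density gives
$$\nabla_y\mathcal P^jh=H\Sigma^+\Lambda_j,\qquad\Lambda_j(z)=\sum_{s\le j}\mathbb E_z[h(Z_j)\xi_s],$$
where $\Sigma^+$ is the pseudoinverse. Put $k_i(z)=\mathbb E_z[(\mathcal P^ih)(Z_1)\xi_1]$. By (7) and Cauchy–Schwarz, $|k_i|\le C\lambda^i\mathcal V$. As $\Lambda_j=\sum_{s\le j}\mathcal P^{s-1}k_{j-s}$, another use of (7) gives
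$$|\Lambda_j-\Lambda|\le Cj\lambda^j\mathcal V,\qquad\Lambda=\sum_{i\ge0}\pi k_i=\mathbb E_\pi[N_1\xi_1].$$
So $\mathcal P^jh\to0$, while its $y$-gradient converges locally uniformly to the constant $H\Sigma^+\Lambda$. This constant must vanish. Since $\Lambda\in\mathcal R$, we get $\Lambda=0$. Summing the gradient bounds proves (i).

Suppose (ii) fails. Then, in stationarity,
$$\sum_{t\le J}\psi_a(Z_t)=\Phi(Z_0)-\Phi(Z_J)\quad\text{almost surely}.$$
Both sides are continuous in $(Z_0,\mathbf g)$, and $(0,\mathbf g^\circ)$ lies in the support of this pair. The identity therefore holds at that point. There the reflection fixes both $Z_0$ and $Z_J$, so the odd function $\Phi$ vanishes at both. This contradicts Lemma 3. $\square$

*Proof of Theorem 1.* Here $\mathcal R=\mathbb R^P$. Apply Lemma 5 to each coordinate of $m$, and collect the martingale differences in a vector $N_t$. We have $\sum_tg_t=\sum_tm_t+\beta_1m_n/(1-\beta_1)$. By (2),
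$$nHw_{\rm avg}=\sum_{t\le n}(N_t-\xi_t)+O_{L^2}(1).$$
Set $\Gamma=\mathbb E_\pi[N_1N_1^\top]$. By Lemma 5(i), the stationary covariance of $N_t-\xi_t$ is $\Gamma+\Sigma$. The ergodic theorem gives convergence of the averaged conditional covariances, and the fourth moments are bounded. The martingale central limit theorem and uniform integrability now give both limits.

For $a\ne0$,
$$a\cdot\sum_tm_t=-\varepsilon^p\sum_t\psi_a(Z_t)+\frac{\varepsilon^p}{\alpha}\,a\cdot(w_0-w_n).$$
Hence $a^\top\Gamma a$ is $\varepsilon^{2p}$ times the asymptotic variance of $\psi_a$. Since $a\cdot a^3>0$, Lemma 5(ii) shows that it is positive. $\square$

### A.3 Proof of Theorem 2

It suffices to treat $P=3$. For larger $P$, take $\lfloor P/3\rfloor$ diagonal blocks and pad with uncoupled coordinates having the same diagonal entry. The algorithm acts separately on the blocks, and their risks add.

Let $f=(1,1,1)/\sqrt3$ and $\Pi=I-ff^\top$. For a small constant $r\le1$, take
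$$H=\Sigma=\Pi+\ell ff^\top,\qquad\ell=r/n,\qquad w_0=0.$$
Constants below do not depend on $r$ or $n$. Writing $w_t=y_t+x_tf$, we have
$$g_t=g_t^0+\zeta_tf,\qquad g_t^0=y_{t-1}+\Pi\xi_t,\qquad\zeta_t=\ell x_{t-1}+f\cdot\xi_t.$$
We first study a modified process. In $\zeta_t$, truncate $\ell x_{t-1}$ at $\pm\sqrt\ell$ and $f\cdot\xi_t$ at $\pm n^{-1/4}$.

**Comparison with the singular problem.** Compute $m_t^0,v_t^0,u_t^0$ from the sequence $g^0$, and put $D_t=u_t-u_t^0$. Lemma 1(ii) gives
$$|D_t|\le Cn^{-1/4},\qquad\|D_t\|_4\le C\sqrt\ell.$$
Use the objects of Section A.2 for the singular problem $H=\Sigma=\Pi$. Define
$$Z_t=(y_t,m_t^0,v_t^0),\qquad Z_t'=(y_{t-1}-\alpha\Pi u_t^0,m_t^0,v_t^0).$$
Given the past, $Z_t'$ has law $\mathcal P(Z_{t-1},\cdot)$. It differs from $Z_t$ only by $\alpha\Pi D_t$ in the first component. Therefore
$$V(Z_t)\le V(Z_t')+Cn^{-1/4}\big(1+V(Z_t')^{1/2}\big).$$
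Since $1-p\ge1/2$, inequality (5) persists for large $n$ with new fixed constants. Taking $\nu$ small, both $\mathcal V(Z_t)$ and $\mathcal V(Z_t')$ are uniformly bounded in $L^4$.

**The flat coordinate is close to a martingale.** On $\mathcal Z$ we have $f\cdot m=0$, so $\psi_f=f\cdot u$. Lemma 3 applies with $e=(2,-1,-1)$. Let $\Phi$ correspond to $h=\psi_f$, and define the martingale differences
$$N_t=\psi_f(Z_t')+\Phi(Z_t')-\Phi(Z_{t-1}).$$
They are bounded in $L^4$, and
$$-\frac{x_t}{\alpha}=\sum_{s\le t}N_s+\Phi(Z_0)-\Phi(Z_t)+\sum_{s\le t}\big[\Phi(Z_s)-\Phi(Z_s')+f\cdot D_s\big].$$
By Lemma 5(i) and convexity of $\mathcal V$ in $y$, each bracket is at most $C|D_s|(\mathcal V(Z_s)+\mathcal V(Z_s'))$ in absolute value. The $L^4$ bound also gives $\|\max_{t\le n}|\Phi(Z_t)|\|_2\le Cn^{1/4}$. Hence
$$\Big\|\max_{t\le n}\Big|x_t+\alpha\sum_{s\le t}N_s\Big|\Big\|_2\le C\big(\sqrt{rn}+n^{1/4}\big).\tag{8}$$

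**The martingale has size $\sqrt n$.** Average the laws of $Z_{s-1}$ over $s\le\lceil n/2\rceil$. These measures are tight. Every weak limit is $\mathcal P$-invariant, because $|Z_t-Z_t'|\le Cn^{-1/4}$ and $\mathcal P$ preserves bounded continuous functions. The averaged laws thus converge to $\pi$.

The conditional variance of $N_s$ is a non-negative continuous function of $Z_{s-1}$. Its $\pi$-mean is positive by Lemma 5(ii). So $X=\sum_sB_sN_s$ satisfies, for large $n$,
$$\mathbb EX^2\ge\tfrac14\sum_{s\le\lceil n/2\rceil}\mathbb EN_s^2\ge cn.$$
Burkholder's inequality gives $\mathbb EX^4\le Cn^2$. By Paley–Zygmund, $\mathbb P(|X|\ge c_0\sqrt n)\ge c_0$, with $c_0>0$ independent of $r$.

**Removing the truncation.** By (8), $|f\cdot\hat w+\alpha X|\le\alpha c_0\sqrt n/2$ except with probability $Cr+o(1)$. By (8) and Doob's inequality, $\max_t|x_t|\le\sqrt{n/r}$ except with probability $Cr$. On this event $\ell x_t$ is never truncated. The probability that any $f\cdot\xi_t\sim N(0,\ell)$ is truncated tends to zero.

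Fix $r$ small. For large $n$, the original process then satisfies $|f\cdot\hat w|\ge\alpha c_0\sqrt n/2$ with probability at least $c_0/2$. Since $L(\hat w)\ge\frac{r}{2n}(f\cdot\hat w)^2$, the theorem follows. $\square$

### A.4 Proof of Theorem 3

Every Hessian in $\mathcal Q_P$ has the form $\sigma^2Q$, where $Q$ is a correlation matrix. In the variable $z=\sigma w$, the risk is $\frac12z^\top Qz$. The recursion is again (1), with
$$\text{noise covariance }Q,\qquad\text{learning rates }\eta_t=\sigma^{2-2p}\alpha_t,\qquad\text{tolerance }\varepsilon/\sigma^2.\tag{9}$$
Lemmas 6–8 use these normalised variables and assume that the normalised tolerance is at most one. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Then $g_t=\mu_t+\xi_t$, where $\mu_t=Qz_{t-1}$ is $\mathcal F_{t-1}$-measurable. Each coordinate of the noise is a sequence of independent standard Gaussians.

For one coordinate and a real number $\mu$, define
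$$U_t(\mu)=u_t(\xi_1+\mu,\dots,\xi_t+\mu),\qquad\bar u_t(\mu)=\mathbb EU_t(\mu),$$
$$d_{s,t}(\mu)=\mathbb E[U_t(\mu)\mid\mathcal F_s]-\mathbb E[U_t(\mu)\mid\mathcal F_{s-1}].$$
These functions act coordinatewise on vectors. Let $\omega(\mu)=\sum_i\min(\mu_i^2,|\mu_i|)$. Fix $q=\max(4,1/p)$ and an integer $t_0>4q+1$.

**Lemma 6.** *For $t\ge t_0$ and $s\le t$,*
$$\Big\|\sup_\mu|d_{s,t}(\mu)|\Big\|_q+\Big\|\sup_\mu|d_{s,t}'(\mu)|\Big\|_q\le C\rho^{t-s}.\tag{10}$$
*There are numbers $a_t\in[c,C]$ such that, for all real $\mu$,*
$$\mu\,\bar u_t(\mu)\ge c\,\omega(\mu),\qquad|\bar u_t(\mu)-a_t\mu|\le C\omega(\mu).\tag{11}$$

*Proof.* The variable $\chi_t=\min_\mu\sum_{0\le j<t_0}(\xi_{t-j}+\mu)^2$ is chi-squared with $t_0-1$ degrees of freedom. Thus $W_t=1+1/\chi_t$ is bounded in $L^{2q}$. For every $\mu$, the second moment appearing in $U_t(\mu)$ is at least $(1-\beta_2)\beta_2^{t_0}\chi_t$. Lemma 1(iii) gives
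$$\sup_\mu\big(|U_t'(\mu)|+|U_t''(\mu)|\big)\le CW_t.\tag{12}$$

Let $U_t^*$ be obtained by replacing $\xi_s$ with an independent copy $\xi_s^*$. Then $d_{s,t}=\mathbb E[U_t-U_t^*\mid\mathcal F_s]$. By Lemma 1(ii),
$$\sup_\mu|U_t-U_t^*|\le C\rho^{t-s}W_t|\xi_s-\xi_s^*|.$$
If $s\le t-t_0$, changing $\xi_s$ does not change $W_t$. Lemma 1(iii) then gives the same bound for the difference of the derivatives. If $s>t-t_0$, apply (12) to each derivative separately. Jensen's and Hölder's inequalities prove (10).

By symmetry $\bar u_t(0)=0$. With $a_t=\bar u_t'(0)$, (12) gives $|a_t|\le C$ and the second inequality in (11).

For $g\sim N(\mu,1)$, the conditional mean of $g$ given $|g|$ is $|g|\tanh(\mu|g|)$. Since $v_t$ depends only on the absolute values of the gradients,
$$\bar u_t(\mu)=(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}\,\mathbb E\big[|g_s|\tanh(\mu|g_s|)\,\tilde v_t^{-p}\big],\qquad g_s=\xi_s+\mu.$$
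Suppose $\mu>0$, so that every term is non-negative. Keep the term $s=t$, restricted to the event $1\le\xi_t\le2$ and $v_{t-1}\le2(1+\mu^2)$. This event has probability at least an absolute constant. Therefore
$$\bar u_t(\mu)\ge c(1+\mu)^{1-2p}\tanh\mu\ge c\min(\mu,1).$$
Oddness completes (11), and letting $\mu\to0$ gives $a_t\ge c$. $\square$

For $t\ge t_0$ we can now decompose the actual update as
$$u_t=\bar u_t(\mu_t)+\sum_{s\le t}d_{s,t}(\mu_s)+R_t,\tag{13}$$
where $R_t=u_t-U_t(\mu_t)+\sum_s[d_{s,t}(\mu_t)-d_{s,t}(\mu_s)]$. Each $d_{s,t}(\mu_s)$ has conditional mean zero given $\mathcal F_{s-1}$. Lemma 1(ii), the lower bound on the second moment in $U_t$, and (10) give
$$|R_t|\le\sum_{s\le t}Y_{s,t}|\mu_t-\mu_s|,\qquad\|Y_{s,t}\|_q\le C\rho^{t-s}.\tag{14}$$

For the lower bound, take $P=3$, $f=(1,1,1)/\sqrt3$ and $\ell=n^{-1/2}$. Let $Q$ have diagonal entries $1$ and off-diagonal entries $(\ell-1)/2$. Then
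$$Qf=\ell f,\qquad0\prec Q\preceq\tfrac32I,\qquad\tfrac94\le\sum_{i,j}Q_{ij}^3\le3.$$
The next lemma shows that pure noise moves Adam along $f$, uniformly as $\ell\to0$.

**Lemma 7.** *For deterministic $\kappa_1,\dots,\kappa_n\ge0$, the variable $X=\sum_t\kappa_t\,f\cdot U_t(0)$ has mean zero and satisfies*
$$c|\kappa|\le\mathbb E|X|\le\|X\|_4\le C|\kappa|.$$

*Proof.* We have $\|d_{s,t}(0)\|_4\le C\rho^{t-s}$. For $t\ge t_0$ this is (10), and for the finitely many other $t$ it follows from Lemma 1(i). Write $X=\sum_s\sum_{t\ge s}\kappa_t\,f\cdot d_{s,t}(0)$. Burkholder's inequality and Young's convolution inequality give the upper bound.

For the lower bound, let $\mathrm{He}(x)=x^3-3x$. In one coordinate, $\mathbb E[U_t(0)\mathrm{He}(\xi_s)]$ vanishes for $t<s$. For $t\ge s$, symmetry in each noise variable reduces it to
$$(1-\beta_1)\beta_1^{t-s}\,\mathbb E\big[\xi_s\mathrm{He}(\xi_s)\tilde v_t^{-p}\big].$$
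Use the identities
$$\tilde v^{-p}=c_p\int_0^\infty\tau^{p-1}e^{-\tau\tilde v}\,d\tau,\qquad\mathbb E\big[\xi\,\mathrm{He}(\xi)e^{-b\xi^2}\big]=-\frac{6b}{(1+2b)^{5/2}},$$
where $c_p>0$. They show that all these expectations are non-positive.

For $t=s$, the part of $\tilde v_s$ that does not involve $\xi_s$ has mean at most two. By Jensen's inequality its Laplace transform is at least $e^{-2\tau}$. Thus $\mathbb E[U_s(0)\mathrm{He}(\xi_s)]\le-c$, and
$$k_s:=\sum_t\kappa_t\,\mathbb E[U_t(0)\mathrm{He}(\xi_s)]\le-c\kappa_s.$$

The variables $T_s=\sum_j\mathrm{He}(\xi_{s,j})$ are orthogonal, with $\mathbb ET_s^2=6\sum_{i,j}Q_{ij}^3\le18$. Given the whole noise sequence of coordinate $i$, the conditional mean of $\mathrm{He}(\xi_{s,j})$ is $Q_{ij}^3\mathrm{He}(\xi_{s,i})$. Hence
$$\mathbb E[XT_s]=\frac{k_s}{\sqrt3}\sum_{i,j}Q_{ij}^3\le-c\kappa_s.$$
Bessel's inequality gives $\|X\|_2\ge c|\kappa|$. Finally, Hölder's inequality gives $\|X\|_2^3\le\mathbb E|X|\,\|X\|_4^2$. $\square$

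We next show that the restoring force cannot cancel this motion.

**Lemma 8.** *There is $r_0>0$ such that the following holds for $r\le r_0$. If $|\eta|\le r$ and $z_0=x_0f$ with $|x_0|\le r$, then for all deterministic $B_t\in[0,1]$,*
$$\mathbb E\Big|\sum_tB_t\eta_t\,f\cdot\big(u_t-U_t(0)\big)\Big|\le Cr^{3/2}.$$

*Proof.* We first prove
$$\max_{t\le n}\|\mu_t\|_2\le Cr,\qquad\sum_{t_0\le t\le n}\eta_t\,\mathbb E\omega(\mu_t)\le Cr^2.\tag{15}$$
Suppose inductively that $\|\mu_t\|_2\le1$ for $t\le T$. This holds for $T=1$. Let $q'=2/(1-2p)\in(2,\infty]$. Lemma 1(i) gives $\|u_t\|_{q'}\le C$ for $t\le T$, so
$$\|\mu_t-\mu_s\|_{q'}\le C\sum_{s\le j<t}\eta_j.$$
Put $\tilde\eta_t=\sum_{j<t}\rho^{t-j}\eta_j$. Since $1/q+1/q'\le1/2$, (10) and (14) give, for $t_0\le t\le T$,
$$\|R_t\|_2\le C\tilde\eta_t,\qquad\Big|\sum_s\mathbb E[\mu_t\cdot d_{s,t}(\mu_s)]\Big|=\Big|\sum_s\mathbb E[(\mu_t-\mu_s)\cdot d_{s,t}(\mu_s)]\Big|\le C\tilde\eta_t.$$
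Insert (13) and (11) into
$$L(z_t)\le L(z_{t-1})-\eta_t\,\mu_t\cdot u_t+\eta_t^2|u_t|^2.$$
Young's inequality gives $\sum_t\eta_t\tilde\eta_t\le Cr^2$. Before time $t_0$, the triangle inequality gives $\|z_t\|_2\le Cr$. Summing therefore yields
$$\mathbb EL(z_T)+c\sum_{t_0\le t\le T}\eta_t\,\mathbb E\omega(\mu_t)\le Cr^2.$$
As $|\mu_{T+1}|^2\le3L(z_T)$, the induction closes for small $r$. This proves (15).

Consider a time $t<t_0$. Apply Lemma 1(ii) to the sequences $g$ and $\xi$. The maximum in its denominator is at least $\Delta^2/4$ and at least $(1-\beta_2)\xi_t^2$. In each coordinate, therefore,
$$|u_t-U_t(0)|\le C\Delta^{1-p}|\xi_t|^{-p}.$$
Here $\Delta$ is $\mathcal F_{t-1}$-measurable and $\mathbb E\Delta\le Cr$. These early times contribute at most $Cr^{2-p}\le Cr^{3/2}$ to the required sum.

For $t\ge t_0$, (13) gives
$$u_t-U_t(0)=R_t+\sum_s\big[d_{s,t}(\mu_s)-d_{s,t}(0)\big]+\bar u_t(\mu_t).$$
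The terms $R_t$ contribute at most $C\sum_t\eta_t\tilde\eta_t\le Cr^2$. By (10) and (15),
$$\|d_{s,t}(\mu_s)-d_{s,t}(0)\|_2\le C\rho^{t-s}\|\min(1,|\mu_s|)\|_4\le C\rho^{t-s}r^{1/2}.$$
Grouped by $s$, these terms are martingale differences. Their total has squared $L^2$ norm at most
$$Cr\sum_s\Big(\sum_{t\ge s}\rho^{t-s}\eta_t\Big)^2\le Cr^3.$$

Finally, put $x_t=f\cdot z_t$. The number $a_t$ is the same in all three coordinates, so (11) gives
$$|f\cdot\bar u_t(\mu_t)|\le C\ell|x_{t-1}|+C\omega(\mu_t).$$
By Cauchy–Schwarz, $\ell\sum_t\eta_t\le r$. Together with (15), this bounds the expectation in the lemma by
$$Cr^{3/2}+Cr\max_t\mathbb E|x_t|.$$
Apply this bound with $B_t=\mathbf 1_{\{t\le T\}}$, and use the upper bound of Lemma 7. We obtain $\max_t\mathbb E|x_t|\le Cr+Cr\max_t\mathbb E|x_t|$. For small $r$ the maximum is at most $Cr$, which completes the proof. $\square$

*Proof of Theorem 3(i).* As in Section A.3, it suffices to treat $P=3$. Take $H=\sigma^2Q$ with $\sigma\le\sigma_0=\sqrt{2/3}$, so that $H\preceq I$. Let $r\le r_0$ be small, and let $X=\sum_tB_t\eta_t\,f\cdot U_t(0)$. Whenever Lemma 8 applies, the output $\hat z=\sigma\hat w$ satisfies
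$$\mathbb E|f\cdot\hat z-(x_0-X)|\le Cr^{3/2}.$$

If $\sigma_0^{2-2p}|\alpha|\ge r$, choose $\sigma$ so that $|\eta|=r$, and take $x_0=0$. Lemma 7 and the first condition in (4) give
$$\mathbb E|f\cdot\hat z|\ge c\sqrt\theta\,r-Cr^{3/2}.$$

Otherwise take $\sigma=\sigma_0$ and $x_0=r$. Then $|\eta|\le r$ and $\|w_0\|_\infty\le1$. Since $\mathbb EX=0$,
$$\mathbb E|f\cdot\hat z|\ge r-Cr^{3/2}.$$

Fix $r=c'\theta$ with $c'$ small, and take the constant in (4) to be at most $r$. The second condition in (4) then ensures $\varepsilon/\sigma^2\le1$ in both cases. We conclude that
$$\mathbb EL(\hat w)\ge\frac\ell2\big(\mathbb E|f\cdot\hat z|\big)^2\ge\frac{c\,\theta^3}{\sqrt n}.$$

Apart from factors depending only on $\beta_1$ and $p$, the constants in Lemmas 6–8 are obtained by finitely many sums, products and powers of $K$, $(1-\rho)^{-1}$, $(1-\beta_2)^{-1}$ and $\beta_2^{-1}$. Each $C$ and $1/c$ therefore grows at most polynomially in $(1-\beta_2)^{-1}$ as $\beta_2\to1$. This proves the last assertion. $\square$

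*Proof of Theorem 3(ii).* Now let $H=\sigma^2Q$ be any Hessian in $\mathcal Q_P$, so that $\sigma\le1$ and $\|Q\|\le P$. Constants may depend on $P$. Since $p=1/2$ and $\varepsilon=0$, normalisation does not change $u_t$. Thus (13) holds with $\mu_t=\sigma Qw_{t-1}$.

Write $\alpha=n^{-1/2}$. Lemma 1(i) gives $|w_t-w_s|\le C\alpha(t-s)$, so (14) gives $\|R_t\|_4\le C\alpha$. For a large constant $A$, define
$$F(w)=\sqrt{1+|w|^2}+\frac A\sigma L(w).$$
With $\mu=\sigma Qw$, (11) gives
$$\nabla F\cdot\bar u_t(\mu)\ge\frac{2a_tL(w)}{\sigma\sqrt{1+|w|^2}}+(cA-C)\,\omega(\mu).$$
For $A$ large, it follows that $\nabla(F^2)\cdot\bar u_t(\mu)\ge cL(w)$. We also have
$$F\ge1,\qquad|\nabla(F^2)|\le CF^{3/2},\qquad\|\nabla^2(F^2)\|\le CF,\qquad F(w')\le CF(w)(1+|w-w'|^2).$$

Let $M_t=\mathbb EF(w_t)^2$. Expand $F^2$ over one step and insert (13). The second-order term is at most $C\alpha^2M_{t-1}$. By Hölder's inequality, so is the term containing $R_t$.

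In the term containing $d_{s,t}(\mu_s)$, subtract the $\mathcal F_{s-1}$-measurable vector $\nabla(F^2)(w_{s-1})$ from $\nabla(F^2)(w_{t-1})$. This does not change the expectation. The term is then at most $C\alpha^2(t-s)^3\rho^{t-s}M_{t-1}$, which is summable in $s$. For $t\ge t_0$ we obtain
$$M_t\le(1+C\alpha^2)M_{t-1}-c\alpha\,\mathbb EL(w_{t-1}).$$

The first $t_0$ iterates are bounded, and $n\alpha^2=1$. Hence $M_t\le C$ for all $t\le n$. Summing the last inequality, and using $L\le CF$ for the finitely many remaining terms, gives $\sum_{t\le n}\mathbb EL(w_t)\le C/\alpha$. By convexity,
$$\mathbb EL(w_{\rm avg})\le\frac C{n\alpha}=\frac C{\sqrt n}.\qquad\square$$
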